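# Are the Weight Functions Enough? Identifying and Estimating Long-Term Treatment Effects without Completeness or Rate Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawato (2026) identifies a long-term treatment effect by combining an experiment that records a detailed and a coarse measurement of a confounder with observational data that record only the coarse one. Identification there rests on completeness. Inference also needs two weight functions and fast estimates of the solutions of ill-posed equations. We ask how much follows from the existence of the weight functions alone. We show that it identifies the effect, however many levels the detailed measurement has. What it delivers for estimation is determined by the canonical correlations $\sigma_1\ge\sigma_2\ge\cdots$ of the two measurements. Under a compactness condition, an estimator that is root-$n$ consistent at every law with weight functions exists if and only if $\sigma_{k+\kappa}\le\sigma_k/2$ for some $\kappa$ and all $k$. An estimator that is asymptotically linear at every such law exists if and only if only finitely many $\sigma_k$ are nonzero. The positive results are attained by a weighting estimator computed from one concave program. For a bounded continuous confounder, root-$n$ estimation at every such law is possible with univariate normal measurement error, and impossible with bivariate normal or Laplace error.

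## 1 Introduction

Administrative records often contain a long-term outcome but only a noisy measurement of the characteristic that drives selection into treatment. Kawato (2026) shows that a short experiment can supply what is missing if it records the characteristic $S$ together with the noisy measurement $M$. The selection probability $\pi(S)$, and its product with the outcome mean $\mu(S)$, then solve two linear inverse problems. The mean potential outcome is the average of the ratio of the two solutions.

That analysis uses three kinds of conditions. Completeness makes the solutions unique, and it leads to the advice that $S$ should have no more levels than $M$ can separate. The influence function is built from weight functions $\omega$ and $\eta$ that satisfy
$$
\mathbb E[\omega(M)\mid S]=\frac1{\pi(S)},\qquad \mathbb E[\eta(M)\mid S]=\frac{\mu(S)}{\pi(S)}. \tag{1.1}
$$
Finally, rate conditions require, among other things, that $\pi$ be estimated at the rate $o_p(n^{-1/4})$. The sufficient conditions discussed for this rate involve smoothness and mild ill-posedness. They do not cover normal measurement error, which is severely ill-posed.

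This paper asks whether (1.1) can replace the other two kinds of conditions. The question is special to the ratio structure, because $1/\pi$ is the derivative of $\log\pi$. The first equation in (1.1) is therefore the first-order condition for maximizing $\mathbb E[\log\pi(S)]$ over the solutions of the inverse problem. It picks out one solution when there are many, and it controls the error of approximating that solution.

Table 1 summarizes our answer. Equation (1.1) always identifies the effect. Whether it permits root-$n$ estimation depends on how the canonical correlations of $S$ and $M$ are spaced. We call them *lacunary* if they halve at least once in every $\kappa$ steps, for some fixed $\kappa$.

**Table 1.** What one estimator can achieve at all laws that satisfy (1.1)

| Nonzero canonical correlations | Example | Root-$n$ consistent | Asymptotically linear |
|---|---|---|---|
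| Finitely many | $M$ takes finitely many values | Yes | Yes |
| Infinitely many, lacunary | Univariate normal error | Yes | No, but arbitrarily close |
| Not lacunary | Bivariate normal or Laplace error | No | No |

The estimator behind the positive entries needs no knowledge of the error distribution beyond what is used to choose a sieve. The negative entries hold even when the joint distribution of $(S,M)$ is known.

### 1.1 Related literature

The setting, the weight functions, and the influence function are those of Kawato (2026). The first equation in (1.1) appears in McCaffrey, Lockwood, and Setodji (2013) as a condition for weighting with error-prone covariates. Wen and Yan (2024) correct parametric balancing weights for measurement error.

For linear functionals of inverse problems, a weight function is known to give identification without completeness (Severini and Tripathi, 2012; Bennett et al., 2023). That argument uses linearity and does not apply to a ratio. Bennett et al. (2023) obtain root-$n$ inference under source conditions together with complexity bounds on classes that contain the nuisance functions. Graham and Rotnitzky (2026) show that such pointwise results need not be locally uniform. Our negative results rule out pointwise guarantees themselves.

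Ritov and Bickel (1990) showed that a finite information bound need not be attainable. We characterize exactly when this happens in the present model. The trade-off behind our threshold is familiar from quadratic functionals. Breunig and Chen (2022) obtain root-$n$ rates for these functionals under mild ill-posedness and extra smoothness, and logarithmic rates under severe ill-posedness, over Sobolev classes. In deconvolution with equally supersmooth signal and noise, Butucea (2007) obtains the root-$n$ rate up to a logarithmic factor. We are not aware of an earlier necessary and sufficient spectral condition.

Several of our tools are borrowed. The concave program is the dual of Burg entropy maximization (Borwein and Lewis, 1991) and resembles the criterion of Nguyen, Wainwright, and Jordan (2010). Reading (1.1) as a source condition for a convex penalty follows Burger and Osher (2004). The quadratic extension of the logarithm comes from Owen (2001), and the mixture argument is standard (Ingster and Suslina, 2003).

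### 1.2 Outline

Section 2 treats identification, and Section 3 treats estimation and inference. Section 4 gives the converse results and the examples, and Section 5 concludes. The appendices contain the proofs for Sections 3 and 4.

## 2 Identification without completeness

Section 2.1 describes the data, Section 2.2 lists the assumptions, and Section 2.3 identifies the target.

### 2.1 Setting

The experiment records $(T,S,M)$ and the observational data record $(T,M,Y)$, where $T$ is a binary treatment and $Y$ is the long-term outcome. We write $S(t),M(t),Y(t)$ for potential values and $O$ for the observational population. We omit covariates. If they take finitely many values, the results apply within strata.

Fix an arm $t$ and let $D=\mathbf 1\{T=t\}$. The target is $\theta=\mathbb E[Y(t)\mid O]$, and the average treatment effect is the difference of two such means. Let $Q$ be the law of $(S,M)$ in experimental arm $t$, and let $P$ be the law of the observational data. We write $Q[\cdot]$ and $P[\cdot]$ for expectations. Define
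$$
\pi(s)=\Pr(D=1\mid S(t)=s,O),\qquad \mu(s)=\mathbb E[Y\mid D=1,S=s,O],\qquad \nu=\pi\mu,
$$
and put $g=1/\pi$ and $f=\mu/\pi$.

The operator $B:L^2(Q_M)\to L^2(Q_S)$ is $Bh=\mathbb E_Q[h(M)\mid S]$. Its adjoint is $B^*$, and $\mathcal W=(\ker B)^\perp$ is the closure of the range of $B^*$. Unmarked norms are $L^2(Q)$ norms or the corresponding operator norms.

### 2.2 Assumptions

**Assumption 2.1 (Causal structure).** The observed $S,M,Y$ equal their potential values under $T$. Treatment is randomized in the experiment, and $(S(t),M(t))$ has the same law in both populations. In the observational population,
$$
T\perp Y(t)\mid S(t),\qquad \Pr(D=1\mid S(t),M(t))=\pi(S(t)),\qquad \mathbb E[Y\mid D=1,S,M]=\mu(S).
$$

**Assumption 2.2 (Bounds).** $|Y|\le1$, and $\pi\ge a$ for a known $a\in(0,1/2)$.

These are the assumptions of Kawato (2026) without completeness. By iterated expectations, as in Appendix A.1 of that paper, they give $\theta=Q[\mu]$ and, for every $h\in L^2(Q_M)$,
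$$
P[Dh(M)]=Q[\pi h]=\langle\pi,Bh\rangle,\qquad P[DYh(M)]=Q[\nu h]=\langle\nu,Bh\rangle. \tag{2.1}
$$
The first equation also holds for nonnegative $h$. Hence $P[D|h|^p]\le Q[|h|^p]$ for every $p>0$.

**Assumption 2.3 (Weight functions).** There are $\omega,\eta\in L^2(Q_M)$ with $B\omega=g$ and $B\eta=f$.

This is Assumption 3.4 of Kawato (2026). We always take the solutions that lie in $\mathcal W$.

### 2.3 Identification result

Let $\ell$ be the twice continuously differentiable function that equals $\log$ on $[1,1/a]$ and is quadratic on each side of this interval. Then $-1\le\ell''\le-a^2$, and $\ell''$ is Lipschitz with constant 2. The criterion
$$
\mathcal C(h)=Q[\ell(Bh)]-P[Dh(M)]
$$
depends only on the observed laws.

**Theorem 2.1 (Identification by a concave program).** *Suppose that Assumptions 2.1 and 2.2 hold and that $1/\pi$ lies in the closure of the range of $B$. Then every sequence $h_j$ with $\mathcal C(h_j)\to\sup\mathcal C$ satisfies*
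$$
\|Bh_j-1/\pi\|\to0,\qquad P[DYh_j(M)]\to\theta .
$$

*Proof.* By (2.1), $\mathcal C(h)=Q[\ell(Bh)-\pi Bh]$. The function $u\mapsto\ell(u)-\pi u$ is maximized at $u=g$, so the bounds on $\ell''$ give
$$
\tfrac{a^2}2\|Bh-g\|^2\le Q[\ell(g)]-1-\mathcal C(h)\le\tfrac12\|Bh-g\|^2 .
$$
The second inequality and the hypothesis show that $\sup\mathcal C=Q[\ell(g)]-1$. The first then gives $Bh_j\to g$. Hence $P[DYh_j]=\langle\nu,Bh_j\rangle\to\langle\nu,g\rangle=\theta$. ∎

Completeness means that the range of $B$ is dense. The hypothesis of the theorem therefore follows from completeness, and it also follows from Assumption 2.3. Thus completeness is redundant for identification once the weight functions exist.

The hypothesis is a substantive restriction when completeness fails. For example, let $S\in(0,1)$ be a continuous ability, and let $M$ be binomial with $L$ trials and success probability $S$. The hypothesis then says that $1/\pi$ is a polynomial of degree at most $L$. Under it, the effect is identified although $S$ has a continuum of levels and $M$ has $L+1$.

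## 3 Estimation and inference

This section turns Theorem 2.1 into an estimator. Section 3.1 states the conditions, Section 3.2 defines the estimator, and Section 3.3 gives its asymptotic behavior.

### 3.1 Conditions on the experiment

**Assumption 3.1 (Sampling).** The samples are independent, and each is independent and identically distributed. The observational sample has size $n$, experimental arm $t$ has size $n_E$, and $n_E/n\to r\in(0,\infty)$.

We set aside $n_0=o(n)$ experimental observations as a pilot sample. We partition the values of $S$ into cells $C_1,\dots,C_J$, and we let $\Pi$ be the projection onto the step functions on these cells. We also choose an $L$-dimensional space $\mathcal V\subset L^2(Q_M)$, with projection $\Pi_{\mathcal V}$ and orthonormal basis $v=(v_1,\dots,v_L)$. These choices depend on $n$. The basis $v$ is used only in the analysis.

**Assumption 3.2 (Sieve).**

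1. $\min_jQ(S\in C_j)\ge c/J$ for a constant $c>0$.
2. $\|(I-\Pi)B\|+\|B(I-\Pi_{\mathcal V})\|=o(n^{-1/4})$.
3. $JL/n_0=o(n^{-1/2})$ and $Q[|v|^4]/n_0\to0$.

This assumption concerns only the directly observed law $Q$. It involves neither $\pi$ nor $\mu$, and it does not limit the degree of ill-posedness. Proposition 4.1 verifies it for normal errors.

Condition (2) makes $B$ compact. Its singular values $1=\sigma_1\ge\sigma_2\ge\cdots$ are the canonical correlations of $S$ and $M$, and we set them to zero beyond the rank of $B$.

**Assumption 3.3 (Lacunary canonical correlations).** There is an integer $\kappa\ge1$ such that $\sigma_{k+\kappa}\le\sigma_k/2$ for all $k$.

This assumption holds whenever $B$ has finite rank. Otherwise it requires the inverse problem to be severely ill-posed.

### 3.2 Estimator

Let $Q_0$, $Q_n$, and $P_n$ be the empirical measures of the pilot sample, the remaining experimental sample, and the observational sample. Write $\|\cdot\|_0$ and $\|\cdot\|_n$ for the $L^2(Q_0)$ and $L^2(Q_n)$ norms. Let $B_0h$ and $B_nh$ be the step functions of cell means of $h(M)$ in the two experimental samples.

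Given a threshold $\lambda$, the estimator has two steps.

1. Take a $\|\cdot\|_0$-orthonormal basis $\psi_1,\dots,\psi_L$ of $\mathcal V$ such that the functions $B_0\psi_k$ are $\|\cdot\|_0$-orthogonal, with norms $\hat\sigma_1\ge\dots\ge\hat\sigma_L$. Let $V$ be the span of the $K$ functions $\psi_k$ with $\hat\sigma_k^2\ge\lambda$.
2. Compute
$$
\hat\omega=\arg\max_{h\in V}\{Q_n[\ell(B_nh)]-P_n[Dh]\},\qquad \hat\theta=P_n[DY\hat\omega]. \tag{3.1}
$$

The estimator is set to zero if a step is undefined, an event whose probability tends to zero. We use $\lambda=\Lambda n^{-1/2}$ for a fixed $\Lambda\ge1$.

The influence functions of Kawato (2026) and their variance are
$$
\varphi_E=\mu-\theta-\nu\omega+\pi\eta,\qquad \varphi_O=D(Y\omega-\eta),\qquad \Sigma^2=Q[\varphi_E^2]/r+P[\varphi_O^2].
$$
Both functions have mean zero by (2.1). Under the conditions of Theorem 3.1 of that paper, the corresponding variance for the treatment effect is the efficiency bound.

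To estimate $\Sigma$, repeat both steps with $\lambda=n^{-1/3}$ and put $\hat g=B_n\hat\omega$. Let $\hat\eta\in V$ solve the linear equations
$$
\langle-\ell''(\hat g)B_n\hat\eta,\,B_nh\rangle_n=P_n[DYh]\qquad(h\in V). \tag{3.2}
$$
Let $\tilde\pi$ be $\ell'(\hat g)$ truncated to $[a,1]$, and let $\tilde\mu$ be $\tilde\pi B_n\hat\eta$ truncated to $[-1,1]$. Then $\hat\Sigma^2$ is $n/n_E$ times the sample variance of $\tilde\mu-\tilde\pi\tilde\mu\hat\omega+\tilde\pi\hat\eta$, plus the sample variance of $D(Y\hat\omega-\hat\eta)$.

### 3.3 Asymptotic behavior

**Theorem 3.1 (Root-$n$ inference without rate conditions).** *Suppose that Assumptions 2.1–2.3 and 3.1–3.3 hold, and define $R_n$ by*
$$
\sqrt n(\hat\theta-\theta)=\sqrt n\,(Q_n[\varphi_E]+P_n[\varphi_O])+R_n .
$$
*The first term on the right converges in distribution to $\mathcal N(0,\Sigma^2)$. There is a constant $C$ that depends only on $a$ and $r$ such that the following hold for every $\varepsilon>0$.*

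1. *$\limsup_n\Pr(|R_n|>\varepsilon)\le C\kappa/(\Lambda\varepsilon)$. In particular, $\hat\theta-\theta=O_p(n^{-1/2})$.*
2. *If $B$ has finite rank, then $R_n\to_p0$.*
3. *$\hat\Sigma\to_p\Sigma$. The interval $\hat\theta\pm(z_{1-\alpha/2}\hat\Sigma+\varepsilon)/\sqrt n$ has lower limiting coverage at least $1-\alpha-C\kappa/(\Lambda\varepsilon)$.*

The constant does not depend on the norms of the weight functions. A single choice of $\Lambda$ therefore brings the estimator within any prescribed distance of the normal limit, at every law with weight functions. The limits are taken at a fixed law and are not claimed to be uniform. Subtracting the expansions for the two arms gives the expansion for the treatment effect. The proof is in Appendix A.

The threshold reflects a simple trade-off. Keeping the $k$th direction adds a second-order error of size $1/(n\sigma_k^2)$. Dropping it adds a bias of size $\sigma_k^2$ times squared coefficients of the weight functions, and these coefficients tend to zero. The two errors meet near $\sigma_k^2=n^{-1/2}$, and Assumption 3.3 says that only boundedly many directions lie near this level.

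## 4 When the weight functions are not enough

This section shows that neither Assumption 3.3 nor the remainder $R_n$ can be removed. Section 4.1 gives the characterization, and Section 4.2 applies it to additive measurement error.

### 4.1 Characterization

**Assumption 4.1 (Compact measurement model).** The law of $M$ given $S=s$ has a density $\rho(s,\cdot)$ with respect to $Q_M$, and the set of these densities is relatively compact in $L^2(Q_M)$.

This holds if $S$ takes values in a compact set and $s\mapsto\rho(s,\cdot)$ is continuous into $L^2(Q_M)$. It implies that $B$ is compact.

Let $\mathcal P(Q)$ be the set of laws that satisfy Assumptions 2.1–2.3 with a given $Q$. We call an estimator asymptotically linear at a law if its error is a sum of sample averages of mean-zero, square-integrable functions, up to $o_p(n^{-1/2})$. These functions may be arbitrary.

**Theorem 4.1 (Exact conditions).** *Suppose that Assumptions 3.1 and 4.1 hold, and allow estimators to depend on $Q$.*

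1. *Some estimator is root-$n$ consistent for $\theta$ at every law in $\mathcal P(Q)$ if and only if Assumption 3.3 holds.*
2. *Some estimator is asymptotically linear for $\theta$ at every law in $\mathcal P(Q)$ if and only if $B$ has finite rank.*

The laws used to prove necessity have zero outcomes and a constant selection probability in the other arm. Necessity therefore applies to the average treatment effect as well.

Part (2) has a consequence for debiased estimation. When $B$ has infinite rank, no method of estimating the nuisance functions can satisfy, throughout $\mathcal P(Q)$, rate conditions that imply asymptotic linearity. This includes the conditions of Theorems 3.2 and 3.3 of Kawato (2026). The proof is in Appendix B.

### 4.2 Additive measurement error

**Proposition 4.1 (Normal and Laplace errors).** *Let $M=S+U$, where $S\in\mathbb R^d$ is bounded and $U$ is independent of $S$. Assumption 4.1 holds in each of the following cases.*

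1. *If $d=1$ and $U$ is normal, then Assumption 3.3 holds. If $S$ is also supported on an interval on which its density is bounded away from zero, then $B$ has infinite rank and some sieve satisfies Assumption 3.2.*
2. *If $d\ge2$, $U$ is standard normal, and $S$ has a density bounded away from zero on some cube, then Assumption 3.3 fails.*
3. *If $d=1$, $U$ is Laplace, and $S$ has a density bounded away from zero on some interval, then Assumption 3.3 fails.*

The proposition does not say that normal errors are more informative than Laplace errors. Under normal errors, Assumption 2.3 is stronger, since it requires $1/\pi$ and $\mu/\pi$ to extend to entire functions. It holds, for instance, under logistic selection with a polynomial outcome mean. The proposition says that in one dimension this assumption already contains all the regularity that root-$n$ estimation needs, and that in two dimensions it does not. The proof is in Appendix C.

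## 5 Conclusion

The weight functions that define the influence function also identify the long-term effect. When they exist, the experiment may measure the characteristic more finely than the coarse measurement can resolve. Their existence gives root-$n$ estimation exactly when the canonical correlations of the two measurements are lacunary, and asymptotic linearity exactly when finitely many are nonzero. Both conditions are properties of the law that the experiment samples. The finite-sample choice of $\Lambda$ and the exact rates in the nonlacunary case remain open.

## Appendix A. Proof of Theorem 3.1

We allow any threshold with $n^{-1/2}\le\lambda\to0$. In this appendix, $C$ depends only on $a$ and $r$, while the terms $O(\cdot)$, $o(\cdot)$, and $o_p(\cdot)$ may depend on the law. Let
$$
\Gamma=\sum_{k:\,\sigma_k^2\ge\lambda/4}\sigma_k^{-2}.
$$
Summing a geometric series under Assumption 3.3 gives $\Gamma\le6\kappa/\lambda$. If $B$ has finite rank, $\Gamma$ is bounded.

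We use the following identity, which also underlies Lemma C.1 of Kawato (2026). For any $\pi'$ and $\mu'$, with $\nu'=\pi'\mu'$,
$$
\mu'-\mu=g(\nu'-\nu)-f(\pi'-\pi)-g(\pi'-\pi)(\mu'-\mu). \tag{A.1}
$$

### A.1 The selected directions

**Lemma A.1.** *Claims (a) and (b) hold with probability approaching one.*

*(a) For all $h\in V$, the norms $\|B_0h\|_0$, $\|Bh\|$, and $\|B_nh\|_n$ are within a factor of 2 of one another, and $\|h\|\le C\lambda^{-1/2}\|B_nh\|_n$.*

*(b) $\sum_{k\le K}\hat\sigma_k^{-2}\le4\Gamma$.*

*(c) For each fixed $w\in\mathcal W$, there is a $w_V\in V$, depending on the data only through the pilot sample, such that*
$$
\|w_V-w\|=o_p(1),\qquad \|B(w_V-w)\|+\|B_nw_V-\Pi Bw\|_n=o_p(\sqrt\lambda).
$$

*Proof.* The pilot Gram matrix of $v$ has expected squared Frobenius distance from the identity at most $Q[|v|^4]/n_0\to0$. For the cells,
$$
\sum_j\mathbb E\{Q_0(C_j)/Q(C_j)-1\}^2\le J^2/(cn_0)\to0,
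$$
because Assumption 3.2(3) gives $J=o(n_0/\sqrt n)$. The same bounds hold for $Q_n$. Hence $\|\cdot\|_0$, $\|\cdot\|_n$, and $\|\cdot\|$ agree up to a factor $1+o_p(1)$, uniformly on $\mathcal V$ and on the step functions.

On $C_j$, the function $B_0h-\Pi Bh$ equals $Q_0[\mathbf 1_{C_j}(h-\Pi Bh)]/Q_0(C_j)$. With probability approaching one, the squared Hilbert–Schmidt norm of $B_0-\Pi B$ on $\mathcal V$ is therefore at most
$$
2\sum_{j,l}\frac{\{Q_0[\mathbf 1_{C_j}(v_l-\Pi Bv_l)]\}^2}{Q(C_j)}.
$$
This sum has expectation at most $2JL/(cn_0)=o(n^{-1/2})$, and the same argument applies to $B_n$. Thus there is a sequence $\delta_n=o(n^{-1/4})$ that bounds the norms in Assumption 3.2(2) and, with probability approaching one, satisfies
$$
\|B_0h-Bh\|+\|B_nh-Bh\|\le\delta_n\|h\|\qquad(h\in\mathcal V). \tag{A.2}
$$
Note that $\delta_n=o(\sqrt\lambda)$.

For $h\in V$ we have $\|B_0h\|_0\ge\sqrt\lambda\|h\|_0$. The left side of (A.2) is then $o(1)\|B_0h\|_0$, which gives (a).

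Since $\|B_0\Pi_{\mathcal V}-B\|\le2\delta_n$, the min–max principle gives $\hat\sigma_k=(1+o_p(1))(\sigma_k+O(\delta_n))$ uniformly in $k$. Hence $\hat\sigma_k/\sigma_k\to_p1$ uniformly over $k\le K$, which gives (b).

For (c), let $w_V$ be the $\|\cdot\|_0$-projection of $\Pi_{\mathcal V}w$ onto $V$, and put $z=\Pi_{\mathcal V}w-w_V$. Then $\|B_0z\|_0\le\sqrt\lambda\|z\|_0$, so $\|Bz\|\le C\sqrt\lambda\|z\|$. For any fixed $x\in L^2(Q_S)$,
$$
\|z\|_0^2=\langle z,\Pi_{\mathcal V}w\rangle_0=\langle z,w\rangle+o_p(1)\|z\|\le\|z\|\{\|w-B^*x\|+C\sqrt\lambda\|x\|+o_p(1)\}.
$$
Also $\|w-\Pi_{\mathcal V}w\|\le\|w-B^*x\|+\delta_n\|x\|$. The range of $B^*$ is dense in $\mathcal W$, so $\|z\|\to_p0$ and $\|w_V-w\|\to_p0$. It follows that
$$
\|B(w_V-w)\|\le\|Bz\|+\delta_n\|w\|=o_p(\sqrt\lambda).
$$
The remaining bound follows from (A.2), the bound $\|(I-\Pi)B\|\le\delta_n$, and the agreement of the norms on step functions. ∎

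### A.2 Expansion of the estimator

Put $\bar g=\Pi g$ and $\bar f=\Pi f$, and define
$$
\bar\pi=1/\bar g,\qquad \bar\mu=\bar f/\bar g,\qquad \bar\nu=\bar f/\bar g^2 .
$$
We have $1\le\bar g\le1/a$ and $|\bar f|\le\bar g$. Each barred function is bounded and lies within $O(\delta_n)$ of its unbarred version in $L^2(Q)$.

**Sampling error.** For $h\in V$, define
$$
\xi_1(h)=P_n[Dh]-Q_n[\bar\pi h],\qquad \xi_2(h)=P_n[DYh]-Q_n[\bar\nu h].
$$
Given the pilot sample, (2.1) shows that these have means $\langle\pi-\bar\pi,Bh\rangle$ and $\langle\nu-\bar\nu,Bh\rangle$. Their variances are at most $C\|h\|^2/n$. Let $\xi_i^\circ$ be the centered versions, and put
$$
Z^2=\sum_{i=1}^2\sum_{k\le K}\xi_i^\circ(\psi_k)^2/\hat\sigma_k^2 .
$$
By Lemma A.1(b), on a pilot event with probability approaching one,
$$
\mathbb E[Z^2\mid\text{pilot}]\le C\Gamma/n\le C\kappa/(n\lambda). \tag{A.3}
$$
In particular, $Z=O_p(\sqrt\lambda)$. If $h=\sum_{k\le K}c_k\psi_k$, then $\|B_0h\|_0^2=\sum c_k^2\hat\sigma_k^2$. The Cauchy–Schwarz inequality and Lemma A.1(a) therefore give
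$$
|\xi_i(h)|\le\{CZ+O(\delta_n)\}\|B_nh\|_n\qquad(h\in V). \tag{A.4}
$$

**Error of the fitted weight.** By Lemma A.1(a), the criterion in (3.1) is strongly concave on $V$. Put $\hat g=B_n\hat\omega$ and $\hat\pi=\ell'(\hat g)$. Since $\bar\pi$ is a step function, $Q_n[\bar\pi h]=\langle\bar\pi,B_nh\rangle_n$. The first-order condition thus reads
$$
\langle\hat\pi-\bar\pi,B_nh\rangle_n=\xi_1(h)\qquad(h\in V). \tag{A.5}
$$
Let $g_V=B_n\omega_V$ and $f_V=B_n\eta_V$. By Lemma A.1(c), $\|g_V-\bar g\|_n+\|f_V-\bar f\|_n=o_p(\sqrt\lambda)$. Taking $h=\hat\omega-\omega_V$ in (A.5) and using $\ell''\le-a^2$ gives
$$
a^2\|\hat g-g_V\|_n^2\le\langle\ell'(g_V)-\hat\pi,\hat g-g_V\rangle_n=\langle\ell'(g_V)-\ell'(\bar g),\hat g-g_V\rangle_n-\xi_1(h).
$$
With (A.4), this yields
$$
\|\hat g-g_V\|_n+\|\hat g-\bar g\|_n\le CZ+o_p(\sqrt\lambda). \tag{A.6}
$$

**Linearization.** By the definition of $\xi_2$,
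$$
\hat\theta=Q_n[\bar\mu]+\langle\bar\nu,\hat g-\bar g\rangle_n+\xi_2(\omega_V)+\xi_2(\hat\omega-\omega_V).
$$
Taylor's theorem gives $|\hat\pi-\bar\pi+\bar\pi^2(\hat g-\bar g)|\le(\hat g-\bar g)^2$. Since $\bar\nu=\bar f\bar\pi^2$, the second term equals $-\langle\bar f,\hat\pi-\bar\pi\rangle_n$ up to an error of at most $C\|\hat g-\bar g\|_n^2$. By (A.5),
$$
\langle\bar f,\hat\pi-\bar\pi\rangle_n=\xi_1(\eta_V)+\langle\bar f-f_V,\hat\pi-\bar\pi\rangle_n .
$$
Applying (A.4) and (A.6) to the remaining terms gives
$$
|\hat\theta-\{Q_n[\bar\mu]+\xi_2(\omega_V)-\xi_1(\eta_V)\}|\le CZ^2+o_p(\lambda).
$$

The expression in braces is $Q_n[\bar\mu-\bar\nu\omega_V+\bar\pi\eta_V]+P_n[D(Y\omega_V-\eta_V)]$. Its mean given the pilot sample is
$$
Q[\bar\mu]+\langle\nu-\bar\nu,B\omega_V\rangle-\langle\pi-\bar\pi,B\eta_V\rangle .
$$
Replacing $B\omega_V$ and $B\eta_V$ by $g$ and $f$ changes this mean by $o_p(\lambda)$. After the replacement, (A.1) shows that it equals $\theta+O(\delta_n^2)$.

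By Lemma A.1(c) and dominated convergence, the two averaged functions converge in probability, in mean square, to $\varphi_E+\theta$ and $\varphi_O$. Chebyshev's inequality given the pilot sample now yields
$$
|\hat\theta-\theta-Q_n[\varphi_E]-P_n[\varphi_O]|\le CZ^2+o_p(\lambda). \tag{A.7}
$$
With $\lambda=\Lambda n^{-1/2}$, claims (1) and (2) follow from (A.3), (A.7), and Markov's inequality. The normal limit of the linear term follows from the central limit theorem.

### A.3 Variance estimation

Take $\lambda=n^{-1/3}$, so that $Z=o_p(\sqrt\lambda)$ by (A.3). Put $W=-\ell''(\hat g)\in[a^2,1]$. Equation (3.2) gives
$$
\langle W(B_n\hat\eta-f_V),B_nh\rangle_n=\langle\bar\nu-Wf_V,B_nh\rangle_n+\xi_2(h)\qquad(h\in V).
$$
Since $\bar\nu=-\ell''(\bar g)\bar f$, (A.6) gives $\|\bar\nu-Wf_V\|_n=o_p(\sqrt\lambda)$. Taking $h=\hat\eta-\eta_V$ shows that $\|B_n\hat\eta-f_V\|_n=o_p(\sqrt\lambda)$. Lemma A.1(a) and (A.6) then give
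$$
\|\hat\omega-\omega_V\|+\|\hat\eta-\eta_V\|\to_p0 .
$$

The Gram matrix argument of Lemma A.1 shows that $Q_n[h^2]$ and $P_n[Dh^2]$ are at most $2\|h\|^2$ on $\mathcal V$, with probability approaching one. Markov's inequality handles the differences $\omega_V-\omega$, $\eta_V-\eta$, $\bar g-g$, and $\bar f-f$. Hence $\hat\omega,\hat\eta,\tilde\pi,\tilde\mu$ converge to $\omega,\eta,\pi,\mu$ in empirical mean square.

For the products, if $|e|\le2$ and $b>0$, then
$$
Q_n[e^2\omega^2]\le b^2Q_n[e^2]+4Q_n[\omega^2\mathbf 1\{|\omega|>b\}],
$$
and the same holds with $\eta$. Apply this with $e=\tilde\pi\tilde\mu-\nu$ and $e=\tilde\pi-\pi$, and let $n$ and then $b$ grow. The estimated influence functions then converge in empirical mean square, so $\hat\Sigma\to_p\Sigma$. The coverage statement follows from claim (1). ∎

## Appendix B. Proof of Theorem 4.1

Appendix B.1 proves sufficiency. Appendices B.2 and B.3 construct laws that are hard to distinguish, and Appendix B.4 uses them to prove necessity.

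### B.1 Sufficiency

When $Q$ is known, replace $Q_0$ and $Q_n$ by $Q$, replace $B_0$ and $B_n$ by $B$, and take $\Pi$ and $\Pi_{\mathcal V}$ to be identities. Then $V$ is spanned by the singular functions with $\sigma_k^2\ge\lambda$, and no sieve is needed. Lemma A.1 and Appendix A.2 hold with $\delta_n=0$. Equations (A.3) and (A.7), with $\lambda=n^{-1/2}$, give both sufficiency claims.

### B.2 A family of laws

Let $\bar\rho=\sup_s\|\rho(s,\cdot)\|$. Since $Bh(s)=\langle\rho(s,\cdot),h\rangle$, we have
$$
\|Bh\|_\infty\le\bar\rho\|h\|,\qquad \|B^*z\|\le\bar\rho\|z\|_{L^1}. \tag{B.1}
$$
We also use the following fact:
$$
h_j\in\mathcal W\text{ bounded and }\|Bh_j\|\to0\quad\Longrightarrow\quad h_j\to0\text{ weakly and }\|Bh_j\|_\infty\to0. \tag{B.2}
$$
Weak convergence holds because the range of $B^*$ is dense in $\mathcal W$. It is uniform on the relatively compact set of densities $\rho(s,\cdot)$, which gives the last claim.

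For $w=(\omega,\eta)\in\mathcal W^2$, define
$$
\pi_w=1/B\omega,\qquad \mu_w=B\eta/B\omega,\qquad \nu_w=\pi_w\mu_w,\qquad \theta(w)=Q[\mu_w].
$$
Constants belong to $\mathcal W$. By (B.1), there is an open ball $\mathcal O\subset\mathcal W^2$ around $(2,0)$ on which $a\le\pi_w\le1-a$ and $|\mu_w|\le1/2$.

For $w\in\mathcal O$, draw $(S(t),M(t))$ from $Q$. Given this pair, draw independently $Y(t)\in\{-1,1\}$ with mean $\mu_w(S(t))$ and, in the observational population, $D$ with mean $\pi_w(S(t))$. Draw the measurements for the other arm independently from a fixed law, and set $Y(1-t)=0$. The resulting law belongs to $\mathcal P(Q)$, and the law of the experimental data does not depend on $w$.

Let $P_w$ be the observational law, and put $\Psi(w)=(p,q)=(B^*\pi_w,B^*\nu_w)$. On $\{D=1,Y=y\}$, the measurement $M$ has density $(p+yq)/2\ge a/4$ with respect to $Q_M$. The event $\{D=0\}$ has probability $1-\langle p,1\rangle\ge a$, and the conditional law of the data on this event does not depend on $w$. Hence
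$$
\frac{dP_{w'}}{dP_w}=1+\mathcal L\{\Psi(w')-\Psi(w)\},\qquad 
\mathcal L(x_1,x_2)=D\,\frac{x_1+Yx_2}{p+Yq}-(1-D)\frac{\langle x_1,1\rangle}{1-\langle p,1\rangle}. \tag{B.3}
$$
The map $\mathcal L$ is bounded and linear, with values in the mean-zero functions of $L^2(P_w)$. The likelihood ratios in (B.3) are uniformly bounded over $w'\in\mathcal O$.

### B.3 Perturbations that are nearly invisible

Fix $w\in\mathcal O$ and drop the subscript $w$. Let $Hh=\pi Bh$ and $G=H^*H$. By the min–max principle, the eigenvalues of $G$ satisfy $a^2\sigma_k^2\le\gamma_k\le\sigma_k^2$. Let $\lambda\to0$ along a sequence, and let $E_\lambda$ be spanned by eigenvectors of $G$ with eigenvalues in $[\lambda,4\lambda/a^2]$. Constants may now depend on $Q$ and $w$.

**Lemma B.1.** *There are a constant $C$ and linear maps $U_\lambda:E_\lambda\to\mathcal W^2$ of norm at most $C$ with the following property. For each sufficiently small $\epsilon>0$, all sufficiently small $\lambda$, and each $u\in E_\lambda$ with $\|u\|=\epsilon$, there is a $w_u\in\mathcal O$ such that, uniformly in $u$:*

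*(a) $\|w_u-w\|\le C\epsilon$;*

*(b) $\|\Psi(w_u)-\Psi(w)-\lambda U_\lambda u\|=o(\lambda)$, and $\langle x,U_\lambda u\rangle\to0$ for each fixed $x\in L^2(Q_M)^2$;*

*(c) $\theta(w_u)-\theta(w)\ge\lambda\epsilon^2$.*

*Proof.* Let $R=(G+\lambda)^{-1}H^*$, which maps into $\mathcal W$. By the spectral theorem,
$$
\|R\|\le\lambda^{-1/2},\qquad \|HR\|\le1,\qquad GR=H^*-\lambda R .
$$
For $\Delta=(x,y)$ with $w+\Delta\in\mathcal O$, a pointwise Taylor expansion gives
$$
(\pi_{w+\Delta}-\pi,\ \nu_{w+\Delta}-\nu)=(-\pi Hx,\ \pi Hy-2\mu\pi Hx)+N(\Delta).
$$
Here $N(0)=0$ and, pointwise,
$$
|N(\Delta)-N(\Delta')|\le C|B\Delta-B\Delta'|\,(|B\Delta|+|B\Delta'|). \tag{B.4}
$$
Therefore
$$
\Psi(w+\Delta)-\Psi(w)=\dot\Psi\Delta+B^*N(\Delta),\qquad \dot\Psi(x,y)=(-Gx,\ Gy-2H^*(\mu Hx)).
$$

*First-order perturbation.* Let $y_0=R(2\mu Hu)$ and $\Delta_1=(u,3u+y_0)$. We have $\lambda\epsilon^2\le\|Hu\|^2\le C\lambda\epsilon^2$ and $|\mu|\le1/2$. Hence $\|Hy_0\|\le\|Hu\|$, $\|\Delta_1\|\le C\epsilon$, and $\|B\Delta_1\|=O(\sqrt\lambda)$. Moreover,
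$$
\dot\Psi\Delta_1=(-Gu,\ 3Gu-\lambda y_0).
$$
We define $U_\lambda u$ as this pair divided by $\lambda$. Its components are bounded in $\mathcal W$, and their images under $B$ have norm $O(\sqrt\lambda)$. The weak convergence in (b) follows from (B.2).

*Correction of the quadratic term.* By (B.2), $\|B\Delta_1\|_\infty\to0$. By (B.4), the pair $(z_1,z_2)=N(\Delta_1)$ then has norm $o(\sqrt\lambda)$. Define $\Delta_2=(x_2,y_2)$ by
$$
x_2=R(z_1/\pi),\qquad y_2=R(2\mu Hx_2-z_2/\pi).
$$
Then $\|\Delta_2\|=o(1)$, $\|B\Delta_2\|=o(\sqrt\lambda)$, and
$$
\dot\Psi\Delta_2=-B^*N(\Delta_1)+\lambda(x_2,-y_2).
$$
Put $w_u=w+\Delta_1+\Delta_2$, which satisfies (a). We obtain
$$
\Psi(w_u)-\Psi(w)-\lambda U_\lambda u=\lambda(x_2,-y_2)+B^*\{N(\Delta_1+\Delta_2)-N(\Delta_1)\}.
$$
By (B.4) and the Cauchy–Schwarz inequality, the term in braces has $L^1$ norm $o(\lambda)$. With (B.1), this proves (b).

*Change in the target.* Write $\pi'$ and $\mu'$ for the functions at $w_u$. By (A.1),
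$$
\theta(w_u)-\theta(w)=\langle(-\eta,\omega),\Psi(w_u)-\Psi(w)\rangle-\langle(\pi'-\pi)/\pi,\ \mu'-\mu\rangle .
$$
The first term is $o(\lambda)$ by (b). Up to errors of norm $o(\sqrt\lambda)$, we have $(\pi'-\pi)/\pi=-Hu$ and $\mu'-\mu=3Hu+Hy_0-\mu Hu$. The change in $\theta$ is therefore at least
$$
(3-1-\tfrac12)\|Hu\|^2-o(\lambda),
$$
which proves (c). ∎

### B.4 Necessity

Suppose that $\tilde\theta_n$ is root-$n$ consistent at every $w\in\mathcal O$, and write $\Pr_w$ for the law of the samples. The sets
$$
F_j=\{w\in\mathcal O:\ \Pr\nolimits_w(\sqrt n|\tilde\theta_n-\theta(w)|>j)\le1/4\text{ for all }n\},\qquad j=1,2,\dots,
$$
cover $\mathcal O$. Each is closed in $\mathcal O$ by Fatou's lemma, because $\theta(w)$ is continuous and, for fixed $n$, $\Pr_w$ is continuous in total variation. By Baire's theorem, some $F_j$ contains a ball. Let $w$ be its center, and choose $\epsilon$ so small that the points $w_u$ of Lemma B.1 lie in the ball.

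For a constant $b>j$, take $n=\lceil b^2/(\lambda\epsilon^2)^2\rceil$. Then $n\lambda^2$ is bounded. Define the event
$$
\mathcal E=\{\sqrt n(\tilde\theta_n-\theta(w))<b-j\}.
$$
By Lemma B.1(c),
$$
\Pr\nolimits_{w_u}(\mathcal E)\le1/4\quad\text{for all }u. \tag{B.5}
$$
Let $s_u=dP_{w_u}/dP_w-1$. By (B.3) and Lemma B.1(b), $s_u=\lambda\mathcal LU_\lambda u+o(\lambda)$ in $L^2(P_w)$, uniformly in $u$.

**Part (1).** Suppose that Assumption 3.3 fails. For every integer $m$, there is then a $k$ with $\sigma_{k+m}>\sigma_k/2$. With $\lambda=\gamma_{k+m}$, the eigenvalues $\gamma_{k+1},\dots,\gamma_{k+m}$ lie in $[\lambda,4\lambda/a^2]$, and $\lambda\to0$ as $m\to\infty$. Let $e_1,\dots,e_m$ be corresponding orthonormal eigenvectors, and let
$$
u=\epsilon m^{-1/2}\sum_{i=1}^m\pm e_i
$$
with independent fair signs.

Let $u'$ be an independent copy of $u$. The likelihood ratio of the mixture of the laws $\Pr_{w_u}$ with respect to $\Pr_w$ has second moment
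$$
\mathbb E(1+\langle s_u,s_{u'}\rangle)^n\le\mathbb E\exp\{n\lambda^2\langle\mathcal LU_\lambda u,\mathcal LU_\lambda u'\rangle+o(1)\},
$$
where the inner products are those of $L^2(P_w)$. The inner product in the exponent is bounded, and averaging over the signs of $u'$ shows that its second moment is $O(1/m)$. The right side therefore tends to one, so the mixture approaches $\Pr_w$ in total variation. With $b=3j$, however, $\Pr_w(\mathcal E)\ge3/4$. This contradicts (B.5).

**Part (2).** Suppose that $B$ has infinite rank and that $\tilde\theta_n$ is asymptotically linear at every law. It is then root-$n$ consistent, so the construction above applies. Take $\lambda=\gamma_k$ and $u=\epsilon e_k$, where $e_k$ is a corresponding unit eigenvector, and let $k\to\infty$.

Under $\Pr_w$, write $\sqrt n(\tilde\theta_n-\theta(w))=\Xi_n+o_p(1)$, where $\Xi_n$ is the linear term. Let $\varphi$ be its observational influence function. The likelihood ratio of $\Pr_{w_u}$ with respect to $\Pr_w$ has second moment at most $\exp(n\|s_u\|^2)=O(1)$. The remainder is therefore also $o_p(1)$ under $\Pr_{w_u}$.

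Under $\Pr_{w_u}$, the mean of $\Xi_n$ is
$$
\sqrt n\,P_w[\varphi s_u]=\sqrt n\lambda\,\langle\mathcal L^*\varphi,U_\lambda u\rangle+o(1),
$$
which tends to zero by Lemma B.1(b). Its variance is bounded by a constant that does not depend on $b$, because the ratios in (B.3) are uniformly bounded. For large $b$, Chebyshev's inequality gives $\liminf\Pr_{w_u}(\mathcal E)>1/2$. This contradicts (B.5). ∎

## Appendix C. Proof of Proposition 4.1

After rescaling, $U$ is standard normal or has density $e^{-|u|}/2$. Let $|S|\le s_0$, and let $\phi$ be the standard normal density.

### C.1 Univariate normal errors

The density of $M$ is $\phi\zeta$, where $\zeta(m)=\mathbb E[e^{mS-S^2/2}]$. We have $|\zeta'|\le s_0\zeta$ and $|\zeta''|\le s_0^2\zeta$, and $\zeta(m)=e^{O(1+|m|)}$. The density ratio is $\rho(s,m)=e^{sm-s^2/2}/\zeta(m)$. This function and its derivatives $\partial_s\rho$ and $\partial_m^2\rho$ are bounded by $e^{C(1+|m|)}$, uniformly in $|s|\le s_0$. Hence $s\mapsto\rho(s,\cdot)$ is Lipschitz into $L^2(Q_M)$, and Assumption 4.1 holds.

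**Lacunarity.** We use the solution operator of Stein's equation (Stein, 1986):
$$
\mathcal Th(m)=\frac1{\phi(m)}\int_m^\infty h\phi\quad(m\ge0),\qquad \mathcal Th(m)=-\frac1{\phi(m)}\int_{-\infty}^mh\phi\quad(m<0).
$$
We first show that $\mathcal T$ is compact on $L^2(Q_M)$. Under the isometry $h\mapsto h\sqrt{\phi\zeta}$ onto $L^2(\mathbb R)$, its kernel at $(m,m+x)$ for $m,x\ge0$ is
$$
\left\{\frac{\phi(m+x)\,\zeta(m)}{\phi(m)\,\zeta(m+x)}\right\}^{1/2}\le\exp\{-(m-s_0)x/2-x^2/4\}.
$$
The part with $0\le m\le m_0$ is Hilbert–Schmidt. For $m_0>s_0$, the part with $m>m_0$ has norm at most $2/(m_0-s_0)$ by Young's inequality. The case $m<0$ is symmetric, so $\mathcal T$ is a norm limit of compact operators.

The functional $h\mapsto\int h\phi$ is bounded on $L^2(Q_M)$, because $\int\phi/\zeta<\infty$. On its null space, $\phi\mathcal Th$ is absolutely continuous with derivative $-h\phi$. By the Cauchy–Schwarz inequality, it is bounded by $\|h\|e^{-m^2/4+O(1+|m|)}$. Integration by parts therefore gives
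$$
Bh(s)=e^{-s^2/2}\int h(m)\phi(m)e^{sm}\,dm=s\,(B\mathcal Th)(s).
$$
Thus $B$ differs from $sB\mathcal T$ by an operator of rank at most one.

A rank-one perturbation shifts singular values by at most one index, and $\sigma_{k+j-1}(XY)\le\sigma_k(X)\sigma_j(Y)$ for compact operators $X$ and $Y$. Hence
$$
\sigma_{k+j}(B)\le s_0\,\sigma_j(\mathcal T)\,\sigma_k(B)\qquad\text{for all }j,k\ge1 .
$$
Since $\sigma_j(\mathcal T)\to0$, Assumption 3.3 holds.

**Rank.** The monic Hermite polynomials satisfy $B\,\mathrm{He}_i(s)=s^i$. The rank is therefore infinite when $S$ has a density.

**Sieve.** Take $n_0=\lceil n/\log n\rceil$ and $J=\lceil n^{0.3}\rceil$ cells of equal length. Put $b^2=1.2\log n$, and divide $[-b,b]$ into $\lceil n^{0.15}\rceil$ equal intervals. Let $\mathcal V$ consist of the functions that are linear on each interval and vanish outside $[-b,b]$.

Condition (1) of Assumption 3.2 follows from the lower bound on the density. The Lipschitz property of $\rho$ gives $\|(I-\Pi)B\|=O(1/J)$. Also
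$$
\|B(I-\Pi_{\mathcal V})\|\le\sup_s\|(I-\Pi_{\mathcal V})\rho(s,\cdot)\|\le n^{-0.3+o(1)}.
$$
Here the error inside $[-b,b]$ is controlled by $\partial_m^2\rho$, and the error outside by the normal tail. This proves condition (2).

Finally, $JL/n_0=n^{-0.55+o(1)}$. On each interval $I$, the density of $M$ varies by a factor $1+o(1)$, so $|v|^2\le C/Q(M\in I)$ there. Since $Q(M\in I)\ge n^{-0.75-o(1)}$,
$$
Q[|v|^4]\le C\sum_I1/Q(M\in I)\le n^{0.9+o(1)}=o(n_0).
$$
This proves condition (3).

### C.2 Multivariate normal errors

Assumption 4.1 follows as in Appendix C.1. Consider the $k^2$-dimensional space of functions
$$
h=\sum_{i,j<k}c_{ij}\,\mathrm{He}_i(m_1)\mathrm{He}_j(m_2),\qquad\text{for which}\qquad Bh=\sum_{i,j<k}c_{ij}s_1^is_2^j .
$$
The expansion $\mathrm{He}_i(s+u)=\sum_l\binom il s^{i-l}\mathrm{He}_l(u)$ gives $\mathbb E[\mathrm{He}_i(M_1)^2\mid S]\le i!\,(1+s_0)^{2i}$. Hence $\|h\|\le e^{Ck\log k}\max|c_{ij}|$ for $k\ge2$.

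The orthonormal Legendre polynomials of degree below $k$ on a fixed interval have coefficients of size at most $C^k$. Expanding $Bh$ in their products on the cube gives $\max|c_{ij}|\le C^k\|Bh\|$. The min–max principle then yields $\sigma_{k^2}\ge e^{-Ck\log k}$. Assumption 3.3 would give $\sigma_{k^2}\le2^{1-k^2/\kappa}$, which is smaller for large $k$.

### C.3 Laplace errors

The ratio $\rho(s,m)=e^{-|m-s|}/\mathbb E[e^{-|m-S|}]$ is bounded and Lipschitz in $s$, uniformly in $m$. Hence Assumption 4.1 holds.

For smooth $x$ with compact support, $B(x-x'')=x$. Take $k$ disjoint translates of a smooth bump, rescaled to width of order $1/k$, inside the interval on which the density of $S$ is bounded below. On their span, $\|x-x''\|_{L^2(Q_M)}\le Ck^2\|x\|_{L^2(Q_S)}$. Hence $\sigma_k\ge k^{-2}/C$, and Assumption 3.3 fails. ∎

## References

Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis, and M. Uehara (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.

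Borwein, J. M., and A. S. Lewis (1991). Duality relationships for entropy-like minimization problems. *SIAM Journal on Control and Optimization* 29, 325–338.

Breunig, C., and X. Chen (2022). Simple adaptive estimation of quadratic functionals in nonparametric IV models. arXiv:2101.12282.

Burger, M., and S. Osher (2004). Convergence rates of convex variational regularization. *Inverse Problems* 20, 1411–1421.

Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *The Annals of Statistics* 35, 1907–1930.

Graham, E., and A. Rotnitzky (2026). On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350.

Ingster, Y. I., and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kawato, K. (2026). What should an experiment measure? Combining a short-term experiment with confounded observational data to identify long-term treatment effects. arXiv:2611.30599.

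McCaffrey, D. F., J. R. Lockwood, and C. M. Setodji (2013). Inverse probability weighting with error-prone covariates. *Biometrika* 100, 671–680.

Nguyen, X., M. J. Wainwright, and M. I. Jordan (2010). Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory* 56, 5847–5861.

Owen, A. B. (2001). *Empirical Likelihood*. Chapman & Hall/CRC.

Ritov, Y., and P. J. Bickel (1990). Achieving information bounds in non and semiparametric models. *The Annals of Statistics* 18, 925–938.

Severini, T. A., and G. Tripathi (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *Journal of Econometrics* 170, 491–498.

Stein, C. (1986). *Approximate Computation of Expectations*. Institute of Mathematical Statistics.

Wen, X., and Y. Yan (2024). Covariate balancing with measurement error. arXiv:2406.09163.
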